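\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Gm}{\mathcal G}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\svt}{\operatorname{svt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hub}{\operatorname{hub}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Matrix-Vector Cost of Inexact Proximal Steps\\ for Nonconvex Low-Rank Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

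\begin{abstract}
With exact proximal steps, the proximal gradient algorithm finds an $\epsilon$-critical point of a nonconvex problem in $O(\epsilon^{-2})$ iterations. On $d\times d$ matrices of rank at most $r$, the step is usually approximated by a few power iterations. We ask how cheap an iteration can be if this rate is to be kept. A product of a gradient with a vector costs one unit, and evaluating the loss at a matrix costs its rank. We show that, after $d$ initial products, an average cost of $r^{5/6}d^{1/6}$ per iteration suffices, up to logarithmic factors. We also prove a matching lower bound for all randomized algorithms. It uses smooth nonconvex losses, and holds for the nuclear norm and for log-sum penalties whose weight is below the smoothness constant. It requires $r\ge2$, large $d/r$, a large enough initial gap, and $\epsilon$ polynomially small in $d$. In this range, no warm start reduces the work to a bounded number of power iterations per step.
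\end{abstract}

\section{Introduction}
\label{sec:intro}

Low-rank matrix learning leads to composite problems
\begin{equation}\label{eq:problem}
\min_{X\in\R^{d\times d}}F(X)\equiv f(X)+g(X),\qquad
g(X)=\begin{cases}\sum_{i}\kappa(\sigma_i(X))&\rank(X)\le r,\\ \infty&\text{otherwise}.\end{cases}
\end{equation}
Here $f$ is an $L$-smooth loss and $\sigma_i(X)$ is the $i$th singular value. Common penalties are $\kappa(t)=\lambda t$ (nuclear norm) and $\kappa(t)=\lambda\log(1+t)$ (log-sum). A proximal step for $g$ needs a rank-$r$ SVD, which dominates the running time of the proximal gradient (PG) algorithm.

Yao et al.~\cite{niapg} reduce this expense with their niAPG algorithm. It takes a single proximal step per iteration, and on \eqref{eq:problem} they approximate that step by the power method. For exact steps, they prove that the smallest squared norm of the proximal mapping in $K$ iterations is $O(1/K)$. For inexact steps and nonconvex $g$, they obtain this rate only for the squared length of the computed step. A step may, however, be short merely because the power method has not yet found the right subspace.

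This leaves open how much an iteration must cost for the first rate to survive. The unit of work in the power method is a product of the gradient with a vector. A few block power iterations use $O(r)$ products, while $d$ products reveal the whole gradient. Lower bounds for a single SVD do not settle the matter. Successive gradients are close, so work done in one iteration can be reused in later ones.

In this paper, we show that the answer is $r^{5/6}d^{1/6}$, or $(d/r)^{1/6}$ block products per iteration. Let $\Delta$ bound the initial gap, and let $K_\epsilon=L\Delta/\epsilon^2$.
\begin{itemize}
\item An inexact PG algorithm finds an $\epsilon$-critical point at cost $d+\tilde O(r^{5/6}d^{1/6}K_\epsilon)$, with no assumption on singular value gaps.
\item Every randomized algorithm needs cost $\Omega(r^{5/6}d^{1/6}K_\epsilon)$ on some smooth nonconvex loss. This holds for the nuclear norm, and for the log-sum penalty with $\lambda<L$. It requires $2\le r\ll d$, $\Delta\gg\lambda^2/L$, $\epsilon\ll\lambda r^{5/6}d^{-1/3}$ and $(d/r)^{5/6}\ll K_\epsilon\le\mathrm{poly}(d)$.
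\end{itemize}
Both results count accesses to the loss, as in Definition~\ref{def:cost}. Other computation is free.

Section~\ref{sec:rel} fixes the setting and reviews earlier work. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:conv} states the two bounds. The hard instance is built in Section~\ref{sec:hard}, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Related Work}
\label{sec:rel}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\op{\cdot}$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. The penalty $\kappa:[0,\infty)\to[0,\infty)$ is known, lower semicontinuous, and has $\kappa(0)=0$. A loss $f$ is \emph{admissible} if $\nabla f$ is $L$-Lipschitz, $F$ is coercive, and $F(0)-\inf F\le\Delta$. As in \cite{niapg}, $f$ may be nonconvex.

Let $\prox_{\eta g}(Z)$ be the set of minimizers of $\frac12\|X-Z\|^2+\eta g(X)$, and let $p_\eta(t)$ denote a minimizer of $\frac12(p-t)^2+\eta\kappa(p)$ over $p\ge0$. By von Neumann's trace inequality and its equality case, the elements of $\prox_{\eta g}(Z)$ are the matrices
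\begin{equation}\label{eq:prox}
\textstyle\sum_{i\le r}p_\eta(\sigma_i(Z))\,u_iv_i^\top,
\qquad\text{where }\sum_i\sigma_i(Z)u_iv_i^\top\text{ is an SVD of }Z.
\end{equation}
Fix a stepsize $\eta\in(0,1/L)$. The proximal mapping is $\Gm(X)=X-X^+$, where $X^+\in\prox_{\eta g}(X-\eta\nabla f(X))$.

In iteration $k$, niAPG extrapolates from $X_{k-1}$ and $X_k$. It sets $V_k$ to the extrapolated point if that point passes a test on $F$, and to $X_k$ otherwise. For nonconvex $g$, an inexact step $X_{k+1}$ is accepted when, for a fixed $\delta_0\in(0,1/\eta-L)$,
\begin{equation}\label{eq:accept}
F(X_{k+1})\le F(V_k)-\tfrac{\delta_0}2\|X_{k+1}-V_k\|^2.
\end{equation}
This gives $\min_{k\le K}\|X_{k+1}-V_k\|^2=O(1/K)$. The related FaNCL algorithm \cite{fancl} has a guarantee of the same kind, and is run with three warm-started power iterations.

Carmon et al.~\cite{carmon} prove that smooth nonconvex problems in high dimension need $\Omega(L\Delta/\epsilon^2)$ gradients. Their oracle returns a whole gradient at unit cost. For a single matrix, block Krylov iteration \cite{musco} and LazySVD \cite{lazy} compute a partial SVD without a gap assumption, at a cost that grows polynomially with the inverse tolerance. Matrix-vector lower bounds are known for eigenvectors \cite{simchowitz,braverman}, low-rank approximation \cite{bakshi,zhang} and linear systems \cite{dem}. These are the closest results to ours. As they concern one fixed matrix, none can exceed $d$. Our lower bound can exceed any fixed power of $d$. We know of no earlier published bound for \eqref{eq:problem} that multiplies $L\Delta/\epsilon^2$ by a growing power of the dimension.

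\section{Inexact PG with a Tracked Gradient}
\label{sec:alg}

The method is shown in Algorithm~\ref{alg:ours}. It uses no extrapolation, and rests on two ideas. A coarse copy $M$ of the gradient is kept up to date (Section~\ref{sec:track}), and this copy preconditions the SVD (Section~\ref{sec:step}). Below, a \emph{product} with a matrix is a multiplication of the matrix or its transpose by one vector.

\begin{algorithm}[ht]
\caption{Inexact PG with a tracked gradient.}
\label{alg:ours}
\begin{algorithmic}[1]
\REQUIRE $\alpha=\frac12(\frac1\eta-L)$, $\eta_1=\frac1{L+\alpha}$, $\xi=\epsilon d^{1/3}r^{-5/6}$ and $\delta=\frac{\alpha\eta\eta_1\epsilon}{14\sqrt r}$;
\STATE $X_1=0$; obtain $M=\nabla f(0)$ from $d$ products;
\FOR{$k=1,2,\dots$}
\REPEAT
\STATE with $D=\nabla f(X_k)-M$, find a unit vector $v$ such that $\|Dv\|\ge\frac12\op{D}$;\label{st:power}
\STATE if $\|Dv\|>\xi/2$, update $M\leftarrow M+Dvv^\top$;
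\UNTIL{$\|Dv\|\le\xi/2$}
\STATE $Z_1=X_k-\eta_1\nabla f(X_k)$; \quad // not formed explicitly
\FOR{$i=1,\dots,r$}
\STATE find a singular pair $(u_i,v_i)$ of $Z_i$ to accuracy $\delta$ by Proposition~\ref{pr:pair};\label{st:pair}
\STATE $Z_{i+1}=(I-u_iu_i^\top)Z_i(I-v_iv_i^\top)$;
\ENDFOR
\STATE $X_{k+1}=\sum_{i\le r}p_{\eta_1}(u_i^\top Z_1v_i+\delta)\,u_iv_i^\top$;
\STATE if $F(X_k)-F(X_{k+1})\le\alpha\eta^2\epsilon^2/8$, return $X_k$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Tracking the Gradient}
\label{sec:track}

Step~\ref{st:power} uses the power method from a random start. It succeeds with probability $1-\zeta$ after $O(\log(2d/\zeta))$ products \cite{kw}. The change to $M$ is Broyden's update \cite{broyden}, with a greedily chosen direction as in \cite{greedy}. Slow change in the Frobenius norm has been exploited before in dynamic trace estimation \cite{dynamic}.

\begin{proposition}\label{pr:track}
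Suppose step~\ref{st:power} always succeeds. Then $\op{\nabla f(X_k)-M}\le\xi$ whenever the repeat loop ends. In the first $K$ iterations, $M$ is updated at most $8\sqrt d\,\xi^{-1}L\sum_{k<K}\|X_{k+1}-X_k\|$ times.
\end{proposition}

\subsection{Inexact Proximal Step}
\label{sec:step}

We combine shift-and-invert \cite{garber} with deflation \cite{lazy}. Given a copy of the matrix, the cost depends on the error of the copy, and not on the norm of the matrix.

\begin{proposition}\label{pr:pair}
Let $Z$ be square of order at most $d$, with $\sigma=\op Z$. Let $\hat Z$ be known, $\op{Z-\hat Z}\le\xi'$, and $0<\delta\le\xi'$. With $O(\sqrt{\xi'/\delta}\,\log^2\frac{2d\xi'}{\delta\zeta})$ products with $Z$, one can find unit vectors $u,v$ such that, with probability $1-\zeta$,
\[
\|Zv-\sigma u\|\le\delta\quad\text{and}\quad\|Z^\top u-\sigma v\|\le\delta.
\]
\end{proposition}

In step~\ref{st:pair}, $Z_i$ is viewed as a map from $\{v_1,\dots,v_{i-1}\}^\perp$ to $\{u_1,\dots,u_{i-1}\}^\perp$. Its copy is the corresponding compression of $X_k-\eta_1M$, so $\xi'=\eta_1\xi$.

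The resulting step is an exact proximal step for a slightly perturbed gradient. As $g$ is nonconvex, it may still be far from the unperturbed step. We avoid this difficulty by using the larger stepsize $\eta_1>\eta$. Comparing models at two stepsizes is familiar from the forward-backward envelope \cite{fbe}.

\begin{proposition}\label{pr:descent}
If steps~\ref{st:power} and~\ref{st:pair} succeed, then for every choice of $\Gm(X_k)$,
\[
F(X_{k+1})\le F(X_k)-\tfrac\alpha4\big(\|X_{k+1}-X_k\|^2+\|\Gm(X_k)\|^2\big)+\tfrac1{32}\alpha\eta^2\epsilon^2.
\]
\end{proposition}

\section{Complexity Analysis}
\label{sec:conv}

\begin{definition}
$X$ is \emph{$\epsilon$-critical} if $\|\Gm(X)\|\le\eta\epsilon$ for some choice of $X^+$.
\end{definition}

\begin{definition}\label{def:cost}
An algorithm accesses $f$ by two operations. A \emph{visit} to any $X\in\R^{d\times d}$ returns $f(X)$ and costs $\max(1,\rank X)$. A \emph{product} returns $\nabla f(X)v$ or $\nabla f(X)^\top v$, for any vector $v$ and any previously visited $X$, and costs $1$. Randomness, memory and exact computation are free.
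\end{definition}

These prices mirror matrix completion. There, forming the sparse residual at a factored matrix $X$ takes about as long as $\rank(X)$ products with that residual. The model covers power and Krylov iterations with any warm start, as well as gradient methods on a factorization of $X$.

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
Let $f$ be admissible, $1\le r\le d$ and $K_\epsilon\ge1$. With probability at least $1-\zeta$, Algorithm~\ref{alg:ours} returns $X$ such that $\|\Gm(X)\|\le\eta\epsilon$ for every choice of $X^+$, at cost
\[
d+O\Big(r^{5/6}d^{1/6}K_\epsilon\log^2\frac{2dK_\epsilon}{\zeta}\Big).
\]
The hidden constant depends only on $\eta L$.
\end{theorem}

\subsection{Lower Bound}

For the lower bound, we need the following assumption on the penalty.
\begin{itemize}
\item[(A)] $\kappa$ is concave, nondecreasing and differentiable, $\kappa'(0)=\lambda>0$, and $\kappa'$ is $L_\kappa$-Lipschitz with $L_\kappa<L$.
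\end{itemize}
The nuclear norm has $L_\kappa=0$, and the log-sum penalty has $L_\kappa=\lambda$.

\begin{theorem}\label{thm:lower}
Assume (A), and let $\gamma\ge1$. There are $c_0,C_0>0$, depending only on $\gamma$, $\eta L$ and $L_\kappa/L$, with the following property. Suppose that
\begin{equation}\label{eq:range}
2\le r\le\frac d{C_0},\qquad
\Delta\ge\frac{C_0\lambda^2}L,\qquad
\epsilon\le\frac{\lambda r^{5/6}}{C_0d^{1/3}},\qquad
C_0\Big(\frac dr\Big)^{5/6}\le K_\epsilon\le d^\gamma.
\end{equation}
Then, for every randomized algorithm of cost at most $c_0r^{5/6}d^{1/6}K_\epsilon$, there is an admissible $f$ on which the following holds with probability at least $3/4$: neither the output nor any visited point is $\epsilon$-critical.
\end{theorem}

For example, fix $\kappa$, $L$, $\eta$, $r\ge2$, an exponent $a>5/12$, and a large enough $\Delta$. Then \eqref{eq:range} holds for $\epsilon=d^{-a}$ and all large $d$. Under \eqref{eq:range}, the term $d$ in Theorem~\ref{thm:upper} is dominated by the other term. The next statement is thus immediate.

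\begin{corollary}\label{cor:main}
Under (A) and \eqref{eq:range}:
(i) the optimal worst-case cost of finding an $\epsilon$-critical point with probability $1/2$ is $r^{5/6}d^{1/6}L\Delta/\epsilon^2$, up to a factor $O(\log^2d)$; and
(ii) any version of niAPG that costs at most $jr$ per iteration needs $\Omega((d/r)^{1/6}K_\epsilon/j)$ iterations, in the worst case, to produce such a point.
\end{corollary}

Condition \eqref{eq:accept} can always be met at cost $O(r)$. It suffices to minimize the proximal objective over matrices whose columns lie in an $O(r)$-dimensional space containing the range of $V_k$. Hence, the two measures used in \cite{niapg} have different prices. The rate for the step length costs $O(r)$ per iteration, while the rate for $\Gm$ costs about $(d/r)^{1/6}$ times more.

\section{Hard Instance}
\label{sec:hard}

The exponent $1/6$ comes from the following balance, stated informally for constant $r$ and $L=\epsilon=1$. A random matrix $H$ of spectral norm $m^2$ can make a unit decrease of $F$ cost $m$ products. After $d/m$ such stages, the algorithm could have read all of $H$, so $H$ must be replaced. Its Frobenius norm is $m^2\sqrt d$. By smoothness, replacing it takes a path of that length, along which $F$ must keep falling. The two losses in $F$ are equal when $d/m=m^2\sqrt d$, that is, when $m=d^{1/6}$.

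From now on, $c$ and $C$ denote positive constants that depend only on $\gamma$, $\eta L$ and $L_\kappa/L$. Put
\[
m=\lfloor(d/r)^{1/6}\rfloor,\quad s=r-1,\quad n=\lfloor d/5\rfloor,\quad
B=\lfloor10^{-6}n/(sm)\rfloor,\quad q=Bs,\quad \ell=m^5.
\]
Then $cm^5\le B\le Cm^5$ and $qm\le10^{-6}n$. By the choice of $C_0$, we may assume that $m$, and hence $d$, is as large as needed.

\subsection{One Expensive Step}
\label{sec:one}

Let $U\in\C^{n\times q}$ consist of the first $q$ columns of the identity. Let $\mathcal D_0\subset\C^n$ be spanned by the first $n-q$ coordinates, and let $\mathcal E_0=(\operatorname{range}U)^\perp$. Let $S$ be a uniformly random unitary map from $\mathcal D_0$ onto $\mathcal E_0$, extended by zero on $\mathcal D_0^\perp$. Define
\[
\rho=1-1/m,\qquad\beta=\sqrt{1-\rho^2},\qquad W=\beta(I-\rho S)^{-1}U.
\]
Note that $1/m\le\beta^2\le2/m$. If $z=Wb$, then $z=\beta Ub+\rho Sz$ is an orthogonal sum, so $\|z\|^2\le\beta^2\|b\|^2+\rho^2\|z\|^2$. Thus $\op W\le1$.

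The \emph{work space} is $\R^q\oplus\C^n$, viewed as a real Euclidean space. Let $J$ be its projector onto $\C^n$. We identify complex $n\times q$ matrices with the operators on the work space that map $\R^q$ to $\C^n$ and vanish on $\C^n$. Let $H$ be the symmetric operator with quadratic form
\[
(b,z)\mapsto\nu\,\|(I-\rho S)z-\beta Ub\|^2,\qquad\nu=10^7m^2/\sqrt s.
\]
Its kernel is the graph of $W$. As the singular values of $I-\rho S$ lie in $[1/m,2]$, the nonzero eigenvalues of $H$ lie in $[\nu/m^2,5\nu]$. In particular, $\|H\|\le5\nu\sqrt d\le C\ell$. A product with $H$ takes two products with $S$ or $S^*$.

Split the coordinates of $\R^q$ into $B$ groups of size $s$. A \emph{block} is the projector $P$ onto one group. It is \emph{good} if $\|WP\|^2\ge(1-10^{-4})s$. Its \emph{target} is
\[
\hat W_P=\frac\beta{\sqrt s}\sum_{j<10m}\rho^jS^jUP.
\]
The target can be computed with $10sm$ products, and
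\begin{equation}\label{eq:trunc}
\|WP/\sqrt s-\hat W_P\|=\|(\rho S)^{10m}WP\|/\sqrt s\le e^{-10}.
\end{equation}
Let $Q=400$, and let $(\cdot)_+$ be the projection onto the positive semidefinite cone. The next two statements say that thresholding reveals the target, and that the target is expensive to find.

\begin{proposition}\label{pr:target}
(i) Each block is good with probability at least $1-e^{-cn/m^2}$.
(ii) If $P$ is good and $Y^*=(QP/\sqrt s-H)_+$, then $\|JY^*P/Q-\hat W_P/4\|\le1/40$.
\end{proposition}

\begin{proposition}\label{pr:guess}
Suppose an algorithm makes at most $10^{-5}qm$ products with $S$ or $S^*$. It is then given an independent, uniformly random block $P$, makes at most $10^{-5}sm$ more products, and outputs at most $d$ matrices. The probability that $P$ is good and some output is within $1/2$ of $\hat W_P$ is at most $1/20$.
\end{proposition}

Since $qm$ is of order $d$, a new block stays expensive even after a number of products proportional to the dimension.

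\subsection{Chaining the Steps}
\label{sec:chain}

We now force the algorithm to find many targets in turn. Chains with hidden directions go back to \cite{woodworth,carmon}, and a smooth indicator of the last active link appears in \cite{arjevani}. Those chains use a new dimension for each link. Ours may have far more than $d$ links, so we arrange them as a counter whose digits reuse the same coordinates.

\medskip\noindent\textbf{The tree.}
Take an ordered tree of height $j_*=\lceil2\gamma\rceil+1$, in which each node of height $j$ has $b_j$ children. Here $b_1=\lfloor10^{-5}B/11\rfloor$, and $b_2=\dots=b_{j_*}\in[1,\sqrt d]$ is fixed in Appendix~\ref{app:lower}. Let $T_j=b_1\cdots b_j$, with $T_0=1$ and $T=T_{j_*}$. Number the leaves $1,\dots,T$ from left to right, and call the nodes of height one \emph{epochs}. Let $p=\lceil d^{1/7}\rceil$. We draw independently:
\begin{itemize}
\item for each epoch $e$, a copy $S_e$ of $S$, which defines $H_e$;
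\item for each leaf $i$, a uniform block $P_i$, whose target $\hat W_i$ is formed from the $S_e$ of its epoch;
\item for each leaf $i\ge2$, a uniform unit vector $a_i\in\R^p$, its \emph{key}.
\end{itemize}
For a uniform unit vector $a$ and a fixed $y\in\R^p$, the spherical cap bound gives
\begin{equation}\label{eq:cap}
\Pr\big(\ip ay>\|y\|/2\big)\le e^{-p/8}.
\end{equation}
As $T$ is polynomial in $d$, this also lets us fix unit vectors $\bar w_e\in\R^p$, one for each epoch, at pairwise distance at least $1$.

\medskip\noindent\textbf{The variables.}
Let $Y$ be a diagonal block of $X$ that acts on the work space. Let $x$ be a part of one column of $X$ that shares no row or column with $Y$. It consists of a scalar $x_0$, a vector $w\in\R^p$, and \emph{slots} $x_{j,l}\in\R^p$ for $1\le j\le j_*$ and $2\le l\le b_j$. These fit in $X$, because $q+2n\le d/2$ and $x$ has $O(d^{5/6+1/7})$ entries.

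Each leaf $i\ge2$ is the first leaf below exactly one node that is not a first child. Suppose that this node is the $l$th child of a node $v$ of height $j$. With $[y]=\sqrt{1+\|y\|^2}$, define
\[
u_i=u_{v,l}=\ip{a_i}{x_{j,l}}-\tfrac12[x_{j,l}].
\]
By \eqref{eq:cap}, it is hard to make $u_i\ge0$ without knowing $a_i$.

\medskip\noindent\textbf{The loss.}
Fix a smooth $\Theta:\R\to[0,1]$ with $|\Theta'|\le2$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$. Fix a smooth $\Phi$ with $0\le\Phi'\le1$ that is the identity on $[-2,2]$ and has $\Phi'=0$ outside $[-3,3]$. For a leaf $i$, let
\begin{align*}
\Gamma_i&=\Theta\big(64\,\|JYP_i/Q-\hat W_i/4\|^2\big),\\
\phi_i&=-Q^2\,\Phi\Big(\frac{\ip Y{P_i}}{Q\sqrt s}\Big)-4\,\Gamma_i\,\Phi(u_{i+1}),
\end{align*}
where the last term is omitted for $i=T$. Thus, the next key matters only when $Y$ is near the current target.

For a node $v$ of height $j\ge1$ with children $v1,\dots,vb_j$, put $R=\sqrt{T_{j-1}}$ and
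\begin{align*}
\omega_{v,l}&=\Theta\Big(3-\frac{u_{v,l}}R\Big)\,\Theta\Big(\sum_{l'>l}\max\Big(\frac{u_{v,l'}}R-1,0\Big)^2\Big),\\
\phi_v&=\sum_l\omega_{v,l}\,\phi_{vl}-\sum_{l\ge2}\Omega_j(u_{v,l})-\mathbf 1_{j=1}\,\ell\,\Phi\big(\ip w{\bar w_v}/\ell\big).
\end{align*}
The first factor of $\omega_{v,1}$ is omitted. The function $\Omega_j$ has $\Omega_j(0)=0$ and
\[
\Omega_j'(t)=A_j\max\big(\min(t,6R-t),0\big),\qquad A_j=4A'_{j-1}+4,
\]
where $A'_{j-1}$ is a constant such that $|\phi_{v'}|\le A'_{j-1}T_{j-1}$ at height $j-1$ (Proposition~\ref{pr:smooth}).

Three properties of the weights follow from the definition.
\begin{itemize}
\item[(W1)] At most one $\omega_{v,l}$ is nonzero at any point. Indeed, $\omega_{v,l}\ne0$ requires $u_{v,l}>2R$ (if $l\ge2$) and $u_{v,l'}<2R$ for all $l'>l$. A weight that vanishes also has zero gradient.
\item[(W2)] The derivative of a weight in $u_{v,l}$ is at most $4/R$ in absolute value, and vanishes unless $u_{v,l}\in[R,3R]$.
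\item[(W3)] If no $u_{v,l}$ lies in $[R,3R]$, then locally one weight is $1$ and the others are $0$. The \emph{active} child, whose weight is $1$, is the last one with $u_{v,l}>3R$, or the first child if there is none.
\end{itemize}

Let $\hub$ be the Huber function, whose gradient is the projection onto the ball of radius $\tau$ and which has $\hub(0)=0$. Define
\begin{align*}
\Lambda&=\Theta\big(\|Y\|^2/\ell^2\big)\sum_e\Theta\big(4\|w/\ell-\bar w_e\|^2\big)\ip{H_e}Y,\\
\phi&=\tfrac12(x_0-3\tau)^2+\frac{\|w\|^2}{2\ell}+\sum_{j,l}\big([x_{j,l}]-1\big)+\Lambda+\phi_{\mathrm{root}},\\
\bar f(X)&=\tfrac12\big(\|X\|^2-\|x\|^2\big)-\hub(x)-\tau\tr Y+\phi.
\end{align*}
A point \emph{touches} epoch $e$ if $\|w/\ell-\bar w_e\|<1/2$. It touches at most one epoch, and only that epoch contributes to $\Lambda$ and $\nabla\Lambda$.

\begin{proposition}\label{pr:smooth}
There are constants $A'_j$ and $L_0\ge1$, depending only on $\gamma$, such that $|\phi_v|\le A'_jT_j$ at height $j$, and $\bar f$ is $L_0$-smooth for every $\tau>0$.
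\end{proposition}

Finally, we move the concave part of the penalty into the loss, following \cite{redistribute}. Let $h(X)=\sum_i(\lambda\sigma_i(X)-\kappa(\sigma_i(X)))$. By (A) and \cite{lewis}, both $h$ and $\frac{L_\kappa}2\|\cdot\|^2-h$ are convex, so $h$ is $L_\kappa$-smooth. Its gradient is obtained by replacing each singular value $t$ with $\lambda-\kappa'(t)$. The hard loss is
\begin{equation}\label{eq:f}
f(X)=h(X)+\mu\theta^2\bar f(X/\theta),\qquad
\mu=\frac{L-L_\kappa}{L_0},\quad\theta=\frac{80\epsilon}{\eta\mu^2},\quad\tau=\frac\lambda{\mu\theta}.
\end{equation}
As $\tau\ge c\lambda/\epsilon$, the third condition in \eqref{eq:range} gives $\tau\ge5\nu$. Hence $0\preceq H_e\preceq\tau I$.

\begin{proposition}\label{pr:nocrit}
Suppose every $P_i$ is good. If $\theta\tilde X$ is $\epsilon$-critical for \eqref{eq:f}, then $u_T(\tilde X)>0$.
\end{proposition}

\section{Conclusion}
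\label{sec:concl}

We have determined, up to logarithmic factors, how far inexact proximal steps can lower the cost of problem \eqref{eq:problem} under (A) and \eqref{eq:range}. Keeping the $O(1/K)$ rate for the proximal mapping takes $(d/r)^{1/6}$ block products per iteration on average, and this many suffice. The upper bound concerns oracle cost only, since Algorithm~\ref{alg:ours} stores and factors dense matrices. The lower bound is a worst case over smooth losses. It leaves open the squared loss of matrix completion, and penalties with $L_\kappa\ge L$.

\appendix

\section{Proof}

\subsection{Proposition~\ref{pr:track}}

When the loop ends, $\op D\le2\|Dv\|\le\xi$. An update replaces $D$ by $D(I-vv^\top)$, which lowers $\|D\|^2$ by $\|Dv\|^2$. At an update, $\|Dv\|>\xi/2$ and $\|Dv\|\ge\|D\|/(2\sqrt d)$. Thus, $\|D\|$ falls by at least
\[
\frac{\|Dv\|^2}{2\|D\|}\ge\frac\xi{8\sqrt d}.
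\]
Initially $D=0$, and moving from $X_k$ to $X_{k+1}$ raises $\|D\|$ by at most $L\|X_{k+1}-X_k\|$. The count follows.

\subsection{Proposition~\ref{pr:pair}}

\noindent\textbf{A Krylov routine.}
Let $G$ be symmetric of order at most $2d$, with $\op G\le2$ and top eigenvalue $\lambda_1\ge0$. Let $t\in(0,1)$. We claim that $O(t^{-1/2}\log\frac{2d}{t\zeta})$ products give, with probability $1-\zeta$, a unit $y$ with $\|(G-\lambda_1)y\|\le t$.

With this probability, a uniform unit vector has a component of size at least $\zeta/\sqrt{2d}$ along a top eigenvector. Apply to it the Chebyshev polynomial for $[-2,\lambda_1-t/6]$ of the stated degree, and normalize. The part with eigenvalues in this interval then has norm at most $t/24$. So, the Krylov space contains a unit $y'$ with $\|(G-\lambda_1)y'\|\le t/3$, and the top Ritz value $\hat\lambda$ is within $t/3$ of $\lambda_1$. The unit $y$ in the Krylov space that minimizes $\|(G-\hat\lambda)y\|$ proves the claim.

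\medskip\noindent\textbf{Preconditioning.}
Let $\mathcal Z=\big(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\big)$, whose top eigenvalue is $\sigma$, and define $\hat{\mathcal Z}$ likewise. Put $t=\delta/(100\xi')$ and $\bar\sigma=\op{\hat Z}+2\xi'$, so that $\bar\sigma-\sigma\in[\xi',3\xi']$. The matrix $\hat N=(\bar\sigma-\hat{\mathcal Z})^{-1}$ is known, and $E=(\mathcal Z-\hat{\mathcal Z})\hat N$ has $\op E\le1/2$.

Let $j=\lceil\log_2(1/t)\rceil$ and $N=\hat N\sum_{i<j}E^i$. This matrix is symmetric, and applying it takes $O(j)$ products with $Z$. Since $(\bar\sigma-\mathcal Z)N=I-E^j$,
\[
\op{(\bar\sigma-\mathcal Z)N-I}\le t,\qquad\op{N-(\bar\sigma-\mathcal Z)^{-1}}\le t/\xi'.
\]
Run the routine on $G=\xi'N$, whose top eigenvalue is within $t$ of $\xi'/(\bar\sigma-\sigma)$. Then $z=(\bar\sigma-\sigma)Ny$ satisfies $\|z-y\|\le6t$, and
\[
\|(\sigma-\mathcal Z)z\|=(\bar\sigma-\sigma)\,\|(\bar\sigma-\mathcal Z)Ny-z\|\le21\xi't.
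\]
Hence, the unit vector $(u',v')=Ny/\|Ny\|$ has $\|(\sigma-\mathcal Z)(u',v')\|\le\delta/4$.

\medskip\noindent\textbf{Normalization.}
Output $u=u'/\|u'\|$ and $v=v'/\|v'\|$, or arbitrary unit vectors if a denominator is zero. If $\sigma<\delta/2$, any unit vectors are correct. Otherwise, pairing the residual with $(u',-v')$ gives $\sigma\big|\|u'\|^2-\|v'\|^2\big|\le\delta/4$. Thus, $\|u'\|,\|v'\|\ge1/2$ and $\sigma\big|\|u'\|-\|v'\|\big|\le\delta/4$. It follows that
\[
\|Zv-\sigma u\|\le\frac{\|Zv'-\sigma u'\|+\sigma\big|\|u'\|-\|v'\|\big|}{\|v'\|}\le\delta.
\]
The bound for $Z^\top$ is symmetric.

\subsection{Proposition~\ref{pr:descent}}

Let $t_i=u_i^\top Z_1v_i=u_i^\top Z_iv_i$, and put
\[
Z'=\sum_{i\le r}(t_i+\delta)u_iv_i^\top+Z_{r+1}.
\]
As $t_i+\delta\ge\op{Z_i}\ge\op{Z_{r+1}}$, the $(u_i,v_i)$ are $r$ leading singular pairs of $Z'$. By \eqref{eq:prox}, $X_{k+1}\in\prox_{\eta_1g}(Z')$. Moreover,
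\[
Z_i-Z_{i+1}=t_iu_iv_i^\top+(I-u_iu_i^\top)Z_iv_iv_i^\top+u_iu_i^\top Z_i(I-v_iv_i^\top).
\]
The last two terms have norm at most $\delta$, and all such terms are mutually orthogonal. So, $\|Z'-Z_1\|^2\le3r\delta^2$. In other words, $Z'=X_k-\eta_1(\nabla f(X_k)+E)$ with $\|E\|\le\alpha\eta\epsilon/8$.

Define the model
\[
\psi_t(X)=\ip{\nabla f(X_k)}{X-X_k}+\tfrac1{2t}\|X-X_k\|^2+g(X)-g(X_k).
\]
Then $X_{k+1}$ minimizes $\psi_{\eta_1}+\ip E\cdot$. Also, $X_k^+$ minimizes $\psi_\eta$, so $\psi_\eta(X_k^+)\le0$. Write $a=\|X_{k+1}-X_k\|$ and $b=\|\Gm(X_k)\|$. By smoothness,
\begin{align*}
F(X_{k+1})-F(X_k)&\le\psi_{\eta_1}(X_{k+1})-\tfrac\alpha2a^2\\
&\le\psi_{\eta_1}(X_k^+)+\|E\|(a+b)-\tfrac\alpha2a^2\\
&\le-\tfrac\alpha2(a^2+b^2)+\|E\|(a+b)
\le-\tfrac\alpha4(a^2+b^2)+\tfrac2\alpha\|E\|^2.
\end{align*}
The bound on $\|E\|$ completes the proof.

\subsection{Theorem~\ref{thm:upper}}

Suppose first that all randomized steps succeed. Every iteration but the last lowers $F$ by more than $\alpha\eta^2\epsilon^2/8$. Thus, there are at most $K=1+8\Delta/(\alpha\eta^2\epsilon^2)=O(K_\epsilon)$ iterations. In the last one, Proposition~\ref{pr:descent} gives $\|\Gm(X_k)\|^2\le\frac58\eta^2\epsilon^2$.

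In the other iterations, it gives $\alpha\|X_{k+1}-X_k\|^2\le5(F(X_k)-F(X_{k+1}))$. Summing over them and using Cauchy--Schwarz,
\[
L\sum_k\|X_{k+1}-X_k\|\le L\sqrt{5K\Delta/\alpha}\le K\epsilon.
\]
By Proposition~\ref{pr:track}, step~\ref{st:power} runs at most $K+8Kr^{5/6}d^{1/6}$ times. Step~\ref{st:pair} runs at most $Kr$ times, with $1\le\xi'/\delta=O((d/r)^{1/3})$. The visits and the numbers $u_i^\top Z_1v_i$ cost $O(Kr)$.

Now give each run a failure probability of $\zeta/(10Kd)$. The counts above hold up to the first failure, and they total at most $10Kd$ runs. So, no failure occurs with probability at least $1-\zeta$. Adding up the costs gives the theorem.

\subsection{Proposition~\ref{pr:target}}
\label{app:target}

We use two standard facts here and in the next proof.

\medskip\noindent\textbf{Conditioning.}
Consider adaptive products with $S$ and $S^*$. After removing the part of a query whose image is known, each product reveals one pair of unit vectors with $Sv=y$. If nothing is left of the query, we reveal an arbitrary new pair. After $t$ products, let
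\[
S_t=\sum_{i\le t}y_iv_i^*,\qquad
\mathcal D_t=\mathcal D_0\cap\{v_1,\dots,v_t\}^\perp,\qquad
\mathcal E_t=\mathcal E_0\cap\{y_1,\dots,y_t\}^\perp.
\]
By invariance of Haar measure, given the history $\mathcal F_t$, the map $S-S_t$ is a uniform unitary from $\mathcal D_t$ onto $\mathcal E_t$. (A one-sided real version is the hidden Haar theorem of \cite{dem}.) In a product with $S$, $v\in\mathcal D_t$ is chosen and $y$ is uniform in $\mathcal E_t$. In a product with $S^*$, $y\in\mathcal E_t$ is chosen and $v$ is uniform in $\mathcal D_t$. In all our uses, both spaces have dimension at least $n/2$.

\medskip\noindent\textbf{Concentration.}
Let $\chi$ be a real function on the unitary group of order $n'$ that is $\Lambda_0$-Lipschitz in the Frobenius norm. Then $\Pr(\chi\ge\E\chi+t)\le\exp(-cn't^2/\Lambda_0^2)$ for an absolute constant $c$ \cite{meckes}. The map $S\mapsto W$ is $m$-Lipschitz, because $W-W'=\rho(I-\rho S)^{-1}(S-S')W'$.

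\medskip\noindent\textbf{Part (i).}
Let $y_0$ be a column of $U$. For $i\ge0$, let $c_i$ be the norm of the projection of $y_i$ onto $\mathcal D_i$. Query that projection, normalized, to obtain $y_{i+1}$. Then $Sy_i\in c_iy_{i+1}+\operatorname{span}(y_1,\dots,y_i)$. Hence,
\[
\|S^jy_0\|^2\ge c_0^2\cdots c_{j-1}^2\ge1-\sum_{i<j}(1-c_i^2).
\]
We have $c_0=1$. For $i\ge1$, the space $\mathcal D_i$ has codimension $q+i$ and is fixed before $y_i$ is drawn. So, $\E(1-c_i^2)\le2(q+i)/n$. For $j\le10m\le q$, this gives $\E\|S^jy_0\|^2\ge1-40mq/n$.

The law of $S$ is invariant under multiplication by a phase, so different powers of $S$ are uncorrelated. Therefore,
\[
\E\|WP\|^2/s=\beta^2\sum_{j\ge0}\rho^{2j}\,\E\|S^jy_0\|^2\ge(1-e^{-20})(1-4\cdot10^{-5})\ge1-5\cdot10^{-5}.
\]
As $\|WP\|^2/s$ is $2m$-Lipschitz in $S$, concentration proves (i).

\medskip\noindent\textbf{Part (ii).}
Let $\Pi$ be the projector onto $\ker H$, $D=QP/\sqrt s$, and $Y_0=\Pi D\Pi$. Note that $\|Y_0\|,\|Y^*\|\le\|D\|=Q$, and $\ip H{Y_0}=\ip{D-Y_0}{Y_0}=0$. The projection inequality $\ip{Y^*-D+H}{Y_0-Y^*}\ge0$ then reads
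\[
\|Y^*-Y_0\|^2\le\ip{D-Y_0-H}{Y^*}.
\]
By Young's inequality and the choice of $\nu$,
\[
D\preceq(1+10^{-4})Y_0+(1+10^4)(I-\Pi)D(I-\Pi)\preceq(1+10^{-4})Y_0+H.
\]
Thus, $\|Y^*-Y_0\|\le Q/100$.

Next, view $W$ as a real map and let $\Xi=I-W^\top W$. As $0\preceq\Xi\preceq I$ and $P$ is good, $\|\Xi P\|^2\le\tr(P\Xi P)\le10^{-4}s$. Put $V_\pm=P\pm WP$. Then $\Pi V_+=V_+$, while
\[
\Pi V_-=\begin{pmatrix}I\\W\end{pmatrix}(I+W^\top W)^{-1}\,\Xi P
\]
has norm at most $\sqrt s/100$. So, $\|\Pi P-V_+/2\|\le\sqrt s/200$. Both $\Pi P$ and $V_+/2$ have spectral norm at most $1$, which gives $\|\Pi P\Pi-V_+V_+^\top/4\|\le\sqrt s/100$. Finally, $JV_+V_+^\top P=WP$. With \eqref{eq:trunc}, the total error is at most $\frac2{100}+e^{-10}<\frac1{40}$.

\subsection{Proposition~\ref{pr:guess}}

We keep the notation of Appendix~\ref{app:target}. Let $\Psi_t=(I-\rho S_t)^{-1}$. The function $z\mapsto(I-\rho S_t-\rho z(S-S_t))^{-1}$ is holomorphic on the closed unit disk, and the conditional law of $S-S_t$ is invariant under phases. By the mean value property,
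\[
\E[(I-\rho S)^{-1}\mid\mathcal F_t]=\Psi_t.
\]
So, $\Psi_t$ is a martingale with $\Psi_0=I$. We show that each product moves $\Psi_tU$ by $O(1)$.

\medskip\noindent\textbf{Three estimates.}
If $y\perp\operatorname{range}S_t$ and $z=\Psi_ty$, then $\|z\|^2=\|y\|^2+\rho^2\|S_tz\|^2$. Also, $\|S_tz\|^2\le\|z\|^2-\|\Pi_{\mathcal D_t}z\|^2$, where $\Pi_{\mathcal D_t}$ is the projector onto $\mathcal D_t$. Hence,
\begin{equation}\label{eq:contr}
\|\Psi_ty\|^2\le m\|y\|^2,\qquad\|\Pi_{\mathcal D_t}\Psi_ty\|\le\|y\|.
\end{equation}
The second bound is the classical contractivity of the characteristic function \cite{nagy}. Both apply on $\mathcal E_t$ and on $\operatorname{range}U$. Next, $\Psi_t(I-\rho^2S_tS_t^*)\Psi_t^*=\Psi_t+\Psi_t^*-I$ and $\Pi_{\mathcal E_t}\preceq I-\rho^2S_tS_t^*$. Taking traces and expectations,
\begin{equation}\label{eq:trace}
\E\|\Psi_t\Pi_{\mathcal E_t}\|^2\le n.
\end{equation}

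\medskip\noindent\textbf{One product.}
Let $S_{t+1}=S_t+yv^*$. The resolvent identity gives
\[
\Psi_{t+1}-\Psi_t=\rho\,\Psi_{t+1}y\,v^*\Psi_t,\qquad(1-\rho v^*\Psi_ty)\,\Psi_{t+1}y=\Psi_ty.
\]
One of $v,y$ is uniform, so \eqref{eq:contr} gives $\E|v^*\Psi_ty|^2\le2/n$. Thus, $|v^*\Psi_ty|>1/2$ with probability at most $8/n$. On that event, we use $\op{\Psi_{t+1}}\le m$ and $\|v^*\Psi_tU\|\le1$. This yields
\[
\E\|(\Psi_{t+1}-\Psi_t)U\|^2\le4\,\E\big[\|\Psi_ty\|^2\|v^*\Psi_tU\|^2\big]+8m^2/n.
\]
Given $\mathcal F_t$, the bracket has mean at most $2\|\Psi_t\Pi_{\mathcal E_t}\|^2/n$ if $y$ is uniform, and at most $2mq/n$ if $v$ is uniform. By \eqref{eq:trace},
\begin{equation}\label{eq:incr}
\E\|(\Psi_{t+1}-\Psi_t)U\|^2\le8+8mq/n+8m^2/n\le9.
\end{equation}

\medskip\noindent\textbf{The new block.}
Pad the two phases so that they have exactly $t_0=\lfloor10^{-5}qm\rfloor$ and $t_1=\lfloor10^{-5}sm\rfloor$ products. Let $t=t_0+t_1$, and include $P$ in the history from the moment it is given. The block $P$ is independent of $\Psi_{t_0}$, and martingale increments are orthogonal. By \eqref{eq:incr},
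\[
\E\|\Psi_tUP\|^2\le\frac{q+9t_0}B+9t_1\le s+18\cdot10^{-5}sm.
\]
Let $\bar W=WP/\sqrt s$. Then $\E\|\E[\bar W\mid\mathcal F_t]\|^2\le2/m+36\cdot10^{-5}$. By Markov's inequality, $\|\E[\bar W\mid\mathcal F_t]\|\le0.15$, except with probability $1/40$.

Suppose that $P$ is good and that an output $V$ is within $1/2$ of $\hat W_P$. Then $0.99\le\|\bar W\|\le1$, and $\|V-\bar W\|\le0.51$ by \eqref{eq:trunc}. So,
\[
\frac{\ip V{\bar W}}{\|V\|}\ge\frac{0.99\cdot0.48}{1.51}>0.3.
\]
Given $\mathcal F_t$, the left side is an $m$-Lipschitz function of $S-S_t$. Outside the exceptional event, its mean is at most $0.15$. By concentration, the total probability is at most $1/40+de^{-cn/m^2}\le1/20$.

\subsection{Proposition~\ref{pr:smooth}}

We show by induction that, at height $j$,
\[
|\phi_v|\le CT_j,\qquad\|\nabla\phi_v\|\le C\sqrt{T_j},\qquad\op{\nabla^2\phi_v}\le C\ \text{ almost everywhere}.
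\]
In this proof, $C$ depends only on $\gamma$. All functions involved have locally Lipschitz gradients.

As a function of its slot $y$, each $u_i$ satisfies
\begin{equation}\label{eq:u}
\tfrac12\le\|\nabla u_i\|\le\tfrac32,\qquad\op{\nabla^2u_i}\le\frac1{2[y]},\qquad u_i\le\frac{[y]}2.
\end{equation}
This gives the claim for leaves. It also shows that $\op{\nabla^2u_i}\le1/(4u_i)$ when $u_i>0$.

Now let $j\ge1$. The terms $\Omega_j(u_{v,l})$ have values at most $9A_jR^2$, gradients at most $CR$ and Hessians at most $C$. They depend on different slots, and $b_jR^2=T_j$, so their sum obeys the three bounds.

By \eqref{eq:u}, each weight has gradient at most $C/R$ and Hessian at most $C/R^2$. For its second factor, we use that the inner sum is separable over slots, and is at most $1$ wherever that factor is not locally zero. By induction and the product rule, each $\omega_{v,l}\phi_{vl}$ obeys the three bounds. The gradient of this term vanishes on $\{\omega_{v,l}=0\}$, so its Hessian vanishes almost everywhere on that set. By (W1), the sum over $l$ obeys the bounds as well. So does the last term of $\phi_v$, as $\ell\le CT_1$. This completes the induction.

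Finally, $\Lambda$ is $\ell^2$ times a function of $(w/\ell,Y/\ell)$. That function has bounded Hessian, because $\|H_e\|\le C\ell$ and a point touches at most one epoch. The remaining terms of $\bar f$ are $C$-smooth for every $\tau$.

\subsection{Proposition~\ref{pr:nocrit}}

Let $\svt$ be singular value soft-thresholding at level $\tau$. It is the proximal operator of $\tau\|\cdot\|_*$, and so is nonexpansive.

\medskip\noindent\textbf{Step 1: removing the rank constraint.}
Let $Z=\theta\tilde X-\eta\nabla f(\theta\tilde X)$, and choose $\theta X\in\prox_{\eta g}(Z)$ with $\theta\|X-\tilde X\|\le\eta\epsilon$. Then $\rank X\le r$, and $\|X-\tilde X\|\le1/80$ because $\eta\mu\le1$. All quantities below are evaluated at $X$. Put
\[
N=X-\nabla\bar f(X),\qquad N'=X+\frac1{\mu\theta}\Big(\frac{Z-\theta X}\eta+\nabla h(\theta X)\Big).
\]
By \eqref{eq:f} and smoothness, $\|N'-N\|\le2\epsilon/(\mu\theta)=\eta\mu/40$.

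By \eqref{eq:prox}, $X$ and $N'$ are diagonal in a singular basis of $Z$. For $i\le r$, optimality of $p_\eta$ shows that the $i$th entry of $N'$ equals $\sigma_i(X)+\tau$ if $\sigma_i(X)>0$, and lies in $[0,\tau]$ otherwise. For $i>r$, we have $\sigma_i(Z)\le\sigma_r(Z)\le\theta\sigma_r(X)+\eta\lambda$, so the entry lies in $[0,\tau+\sigma_r(X)/(\eta\mu)]$. Thus, $\svt(N')=X+O$, where $O$ is supported on the indices $i>r$ and $\eta\mu\op O\le\sigma_r(X)$.

Let $\operatorname{tail}(\cdot)$ be the distance to the matrices of rank at most $r$. Then
\[
\eta\mu\|O\|=\operatorname{tail}(X+\eta\mu O)\le\operatorname{tail}(X+O)\le\operatorname{tail}(\svt N)+\|N'-N\|.
\]
Consequently,
\begin{equation}\label{eq:fixed}
\|X-\svt N\|\le\frac1{20}+\frac{\operatorname{tail}(\svt N)}{\eta\mu}.
\end{equation}

\medskip\noindent\textbf{Step 2: the tail is zero.}
The matrix $N$ has only two nonzero blocks, which share no row or column. They are
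\[
z=x+\nabla\hub(x)-\nabla_x\phi,\qquad N_Y=\tau I-\vartheta H_{e'}-\chi Y-\nabla_Y\phi_{\mathrm{root}}.
\]
Here, $\vartheta\in[0,1]$ is the coefficient in $\Lambda$ of the touched epoch $e'$, and $\chi Y$ comes from differentiating $\Theta(\|Y\|^2/\ell^2)$. If no epoch is touched, $\vartheta=\chi=0$.

By (W1), at most one leaf $i$ contributes to $\nabla_Y\phi_{\mathrm{root}}$. Its contribution is unchanged by right multiplication with $P_i$, and so has rank at most $s$. As $\|4\Phi\,\nabla\Gamma_i\|\le12\cdot32/Q<1$, its norm is at most $Q+1$.

Since $\rank Y\le r$,
\begin{equation}\label{eq:HY}
|\ip{H_{e'}}Y|\le5\nu\sqrt r\,\|Y\|\le Cm^2\|Y\|.
\end{equation}
Moreover, $|\chi|\le4|\ip{H_{e'}}Y|/\ell^2$, and $\chi=0$ unless $\ell/2\le\|Y\|\le\ell$. Hence $\|\chi Y\|\le Cm^2$. As $\svt(\tau I-\vartheta H_{e'})=0$, we get $\operatorname{tail}(\svt N)\le\|\svt N_Y\|\le Cm^2$. By \eqref{eq:fixed}, $\|Y\|\le Cm^2<\ell/2$, and so $\chi=0$.

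Now $N_Y$ is the sum of a matrix of spectral norm at most $\tau$ and a matrix of rank at most $s$. Therefore, $\rank(\svt N)\le s+1=r$, and \eqref{eq:fixed} gives
\begin{equation}\label{eq:fixed2}
\|X-\svt N\|\le1/20,\qquad\|Y\|\le Q+2.
\end{equation}

\medskip\noindent\textbf{Step 3: $\nabla_x\phi$ is small.}
The $x_0$-entry of $z$ is at least $2\tau$. So, $x'=\svt z$ has norm at least $\tau$, and $z=x'+\nabla\hub(x')$. As $\|x-x'\|\le1/20$, it follows that
\begin{equation}\label{eq:small}
\|\nabla_x\phi\|\le1/10.
\end{equation}

Suppose that, near $X$, $\phi_{\mathrm{root}}$ depends on a slot $y$ only through one variable $u$. Let $t=-\partial\phi_{\mathrm{root}}/\partial u$, so that $\nabla_y\phi=y/[y]-t\nabla u$. Then \eqref{eq:small} excludes two cases.
\begin{itemize}
\item[(a)] $t\ge4$. Here, \eqref{eq:u} gives $\|\nabla_y\phi\|\ge1$.
\item[(b)] $t\ge0$ and $u\le-2$. Here, $[y]\ge4/3$ and $\ip{\nabla u}y=u+1/(2[y])<0$. So, the radial component of $\nabla_y\phi$ is at least $\|y\|/[y]>1/2$.
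\end{itemize}

\medskip\noindent\textbf{Step 4: one leaf is active.}
We descend from the root. Suppose that we have reached a node $v$ of height $j$, and that (W3) applies at all its ancestors. Then, near $X$, $\phi_{\mathrm{root}}$ depends on $x_{j,l}$ only through $u=u_{v,l}$. The corresponding $t$ has three parts:
\begin{itemize}
\item $\Omega_j'(u)$;
\item a nonnegative multiple of $\Phi'(u)$, from the leaf just before child $l$;
\item a part from the weights, at most $4A'_{j-1}R$ in absolute value by (W1) and (W2).
\end{itemize}
If $u\in[R,3R]$, then $t\ge(A_j-4A'_{j-1})R\ge4$, which is case (a). Hence, (W3) applies at $v$, and we move to its active child. The descent ends at a leaf $i$ in some epoch $e$.

\medskip\noindent\textbf{Step 5: $\Gamma_i=1$.}
By \eqref{eq:HY} and \eqref{eq:fixed2}, $\|\nabla_w\Lambda\|\le Cm^2/\ell\le1/10$. With \eqref{eq:small},
\[
\big\|w/\ell-\Phi'(\ip w{\bar w_e}/\ell)\,\bar w_e\big\|\le1/5.
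\]
So, $\|w\|/\ell\le2$, this value of $\Phi'$ is $1$, and $\|w/\ell-\bar w_e\|\le1/5$. Hence, $e'=e$ and $\vartheta=1$.

Also, $|\ip Y{P_i}|/(Q\sqrt s)\le2$ by \eqref{eq:fixed2}. Thus, $N_Y$ is within $1$ of the positive semidefinite matrix $\tau I-H_e+QP_i/\sqrt s$. Soft-thresholding that matrix gives the $Y^*$ of Proposition~\ref{pr:target}. Therefore, $\|Y-Y^*\|\le2$ and
\[
\|JYP_i/Q-\hat W_i/4\|\le\tfrac1{40}+\tfrac2Q<\tfrac1{16}.
\]
This means that $\Gamma_i=1$.

\medskip\noindent\textbf{Step 6: the active leaf is the last one.}
Suppose $i<T$. Let $v$ be the lowest common ancestor of $i$ and $i+1$, and let $j$ be its height. The variable $u=u_{i+1}$ belongs to the child of $v$ that follows the active one, so $u<R$. Here, $t=\Omega_j'(u)+4\Phi'(u)\ge0$. If $u\le-2$, we are in case (b). If $|u|\le2$, then $t\ge4$, and if $2<u<R$, then $t\ge2A_j$. Both are case (a).

Hence, $i=T$. This leaf is active and is not a first child, so $u_T(X)>3$. By \eqref{eq:u}, $u_T(\tilde X)>0$.

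\subsection{Theorem~\ref{thm:lower}}
\label{app:lower}

\noindent\textbf{Admissibility.}
By Proposition~\ref{pr:smooth}, $f$ is $L$-smooth. For $\rank X\le r$,
\[
F(\theta X)=\mu\theta^2\big(\bar f(X)+\tau\|X\|_*\big).
\]
We have $\|X\|_*\ge\|x\|+\|Y\|_*$ and $\hub(x)\le\tau\|x\|$. Since $0\preceq H_e\preceq\tau I$, also $\tau\tr Y-\Lambda\le\tau\|Y\|_*$. Hence,
\[
\bar f(X)+\tau\|X\|_*\ge\tfrac12\big(\|X\|^2-\|x\|^2\big)+\phi-\Lambda.
\]
The right side is coercive and at least $-CT$. Besides, $\bar f(0)\le\frac92\tau^2+CT$. Therefore,
\[
F(0)-\inf F\le\frac{9\lambda^2}{2\mu}+\frac{C\epsilon^2T}L.
\]
By \eqref{eq:range}, this is at most $\Delta$ when $T\le T^*=c'K_\epsilon$, for a small constant $c'\le1$. Again by \eqref{eq:range}, $b_1\le T^*\le d^\gamma$. Choose
\[
b_2=\dots=b_{j_*}=\big\lfloor(T^*/b_1)^{1/(j_*-1)}\big\rfloor\in[1,\sqrt d].
\]
Then $2^{-j_*}T^*\le T\le T^*$, and every realization of $f$ is admissible.

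Let $n_0=\lfloor10^{-5}sm/2\rfloor$. As $Tn_0/8\ge cr^{5/6}d^{1/6}K_\epsilon$, it suffices to consider an algorithm that is stopped before its cost exceeds $Tn_0/8$. We treat its output as one last, free visit, and divide all points by $\theta$.

\medskip\noindent\textbf{An idealized oracle.}
This oracle has a state $i$, initially $1$. At a visit, it first raises the state by one if $i<T$ and
\begin{equation}\label{eq:gate}
\|4JYP_i/Q-\hat W_i\|<1/2.
\end{equation}
Let $i$ now be the resulting state. The oracle modifies $f$ by setting $u_{i'}=-1$ for $i'>i$, and $\Gamma_{i'}=0$ for $i'\ge i$. It uses this function to answer the visit, and also all later products at that point.

Every leaf after $i$ lies below a non-first child whose first leaf also comes after $i$. It therefore has weight zero in the modified function. So, the answers given in states up to $i$ depend only on $a_2,\dots,a_i$, on $P_1,\dots,P_i$, on $\hat W_1,\dots,\hat W_{i-1}$, and on the $H_e$ through $\Lambda$.

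Call a visit \emph{lucky} if $u_{i'}\ge0$ for some $i'$ larger than the state before the visit. In the idealized run, those keys are independent of the visited point. By \eqref{eq:cap}, some visit is lucky with probability at most $(Tn_0+1)Te^{-p/8}$, which tends to zero as $d$ grows.

At a visit that is not lucky, the modification changes neither the value nor the gradient of $f$. Indeed, the weights and the $\Omega_j$ are locally independent of a negative $u_{i'}$, and leaves after the old state have weight zero. Moreover, $\Gamma_i$ and $\nabla\Gamma_i$ vanish when \eqref{eq:gate} fails. Hence, if no visit is lucky, the true and idealized runs coincide.

\medskip\noindent\textbf{Few stages are cheap.}
Stage $i$ consists of the operations answered in state $i$, and it is \emph{completed} if the state passes $i$. Let $e$ be the epoch of leaf $i$. Call stage $i$ \emph{cheap} if:
\begin{itemize}
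\item it is completed, and $P_i$ is good;
\item its operations cost at most $n_0$;
\item the earlier operations at points that touch $e$ cost at most $b_1n_0$.
\end{itemize}

We claim that each stage is cheap with probability at most $1/20$. To see this, we simulate the idealized run, drawing all randomness except $S_e$ and $P_i$ ourselves. A visit that touches $e$ needs $\ip{H_e}Y$, which takes at most $\rank X$ products with $H_e$. A later product at that point needs one more. So, each unit of cost takes at most two products with $S_e$ or $S_e^*$.

First, compute the targets of the earlier leaves in $e$, and run the algorithm until the state becomes $i$. Give up if the third condition would fail. This phase uses at most $10smb_1+2b_1n_0\le10^{-5}qm$ products, and does not involve $P_i$.

Next, receive $P_i$ and keep answering in state $i$, without testing \eqref{eq:gate}, for as long as the cost of the stage stays within $n_0$. This uses at most $10^{-5}sm$ products. Output $4JYP_i/Q$ for each of the at most $n_0+1\le d$ visits requested in this phase. If stage $i$ is cheap, one of these satisfies \eqref{eq:gate}. The claim now follows from Proposition~\ref{pr:guess}.

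By Markov's inequality, the probability that at least $T/2$ stages are cheap is at most $1/10$.

\medskip\noindent\textbf{Conclusion.}
Suppose that all $P_i$ are good, that no visit is lucky, and that some visited point is $\epsilon$-critical. By Proposition~\ref{pr:nocrit}, $u_T>0$ at that point. The state was thus already $T$, and $T-1$ stages were completed.

The total cost is at most $Tn_0/8$, so at most $T/8$ stages cost more than $n_0$. Each point touches at most one epoch. So, the epochs on which more than $b_1n_0$ is spent contain at most $T/8$ leaves. Hence, at least $T-1-T/4\ge T/2$ stages are cheap.

Together with Proposition~\ref{pr:target}(i), the probability of visiting an $\epsilon$-critical point is at most
\[
\tfrac1{10}+Te^{-cn/m^2}+(Tn_0+1)Te^{-p/8}\le\tfrac14.
\]
This is an average over admissible losses, so the same bound holds for at least one of them.

\end{document}
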